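# Decreasing Treewidth with Logic Programs: A Short Proof with Short Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive cycles allow normal logic programs to express more than Boolean formulas of the same treewidth. Hecher (2023) made this concrete by translating a CNF formula, given with a tree decomposition of width $k$, into a normal program of treewidth $O(k/\log k)$ whose answer sets correspond to the models of the formula. This paper gives a short, self-contained proof of that theorem. It rests on one observation: three rule schemes without negation can test whether two permutations are equal. The resulting reduction has seven rule schemes instead of nineteen and preserves solutions bijectively. Its strongly connected components (SCCs) have $O(\sqrt k)$ atoms instead of $2^{O(k)}$, and a small variation runs in polynomial time. Consequently, assuming the pathwidth version of the Exponential Time Hypothesis, consistency of normal programs of treewidth $w$ cannot be decided in time $2^{o(w\log w)}$ times a polynomial, even if all SCCs have at most $\lceil w^{\varepsilon}\rceil$ atoms for a fixed $\varepsilon>0$.

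## 1 Introduction

In Answer Set Programming (ASP), a problem is described by rules, and a solution must satisfy these rules and provide a derivation for each of its atoms (Gelfond and Lifschitz 1991). The usual translation of propositional satisfiability (SAT) into ASP makes little use of derivations.

**Example 1 (Encoding without cycles).** For each variable $x$ of a formula, the rules $x^0\leftarrow\neg x^1$ and $x^1\leftarrow\neg x^0$ select a value. Each clause becomes a constraint forbidding its falsifying assignment; for instance, $x\vee\neg y$ becomes $\leftarrow x^0,y^1$. The program has no positive cycles, and treewidth $k$ turns into at most $2k+1$.

SAT can be solved in time $2^{O(k)}$ for treewidth $k$, up to a polynomial factor. For normal programs of treewidth $w$, the known bound is $2^{O(w\log w)}$. Hecher (2023, Theorems 1 and 3) showed that this difference can be exploited: SAT reduces to normal ASP with $w=O(k/\log k)$.

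His reduction guesses an ordering for every bag as a path and enforces degree bounds on these paths. It then recognizes the guessed orderings through a chain of queries, one for each pair of orderings of adjacent bags. This suggests three questions.

- Can two orderings be compared directly, without first recognizing them?
- Must the program and its SCCs be exponentially large in $k$?
- Which lower bounds follow from a smaller program?

**Contributions.** Our main contribution is a simpler proof of Hecher's theorem, in the following stronger form. Throughout, $N$ is the total size of the formula and its decomposition.

**Theorem 1 (Treewidth Decrease).** *Given a CNF formula $F$ and a tree decomposition of its primal graph of width $k\ge2$, one can construct in time $2^{O(\sqrt k\log k)}\cdot\mathrm{poly}(N)$ a normal program $\Pi$ such that*

1. *the primal graph of $\Pi$ has treewidth $O(k/\log k)$;*
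2. *the answer sets of $\Pi$ are in bijection with the models of $F$;*
3. *every SCC of the dependency graph of $\Pi$ has at most $4\sqrt k$ atoms.*

The three questions are answered as follows.

- Section 3 proves Theorem 1 from the definitions. The program guesses only truth values. These select permutations, which are compared by a *handshake* that deadlocks exactly when they differ.
- The handshakes work on small groups of variables, which keeps the program and its SCCs small. The appendix lowers the running time to $\mathrm{poly}(N)$.
- Section 4 derives Hecher's conditional lower bounds with SCCs no larger than the treewidth. For $\iota$-tight programs, we take $\iota$ to be a function of the treewidth satisfying mild regularity conditions.

**Related Work.** The idea of representing assignments by orderings, so that a conflict produces an underivable cycle, is due to Hecher (2023). We know of no other proof of his treewidth decrease. The conditional $2^{\Omega(w\log w)}$ lower bound without a restriction on SCCs is older (Hecher 2022) and relies on the hardness of Disjoint Paths (Lokshtanov, Marx, and Saurabh 2018b). Bonamy et al. (2018) combine permutations and acyclicity in a lower bound for Directed Feedback Vertex Set. Grouping variables (Lokshtanov, Marx, and Saurabh 2018a) and copying them along a decomposition (e.g., Fichte, Hecher, and Pfandler 2020) are standard techniques.

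The earlier lower bounds assume the Exponential Time Hypothesis (ETH), whose refutation was recently announced (OpenAI 2026; Anthropic 2026). Theorem 1 is unconditional and is unaffected. Our lower bounds use weaker assumptions, mainly the pw-ETH of Lampis and Vasilakis (2026).

## 2 Preliminaries

Logarithms are binary, and $[r]=\{1,\dots,r\}$.

**Tree Decompositions (TDs).** A TD $(T,\chi)$ of a graph consists of a rooted tree $T$ and a *bag* $\chi(t)$ of vertices for each node $t$. Every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree (*connectedness*). The *width* is the largest bag size minus one, and the *treewidth* is the least width of a TD. Every clique lies in some bag.

**Answer Set Programming (ASP).** A *normal program* $\Pi$ is a finite set of rules
$$h\leftarrow p_1,\dots,p_i,\neg q_1,\dots,\neg q_j$$
over propositional atoms. A rule without the head $h$ is a *constraint*, which forbids its body to hold. The size of $\Pi$ is denoted by $\|\Pi\|$.

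Rules that have heads and no negation *derive* the least set of atoms closed under them. The *reduct* of $\Pi$ under a set $M$ of atoms deletes each rule containing some $\neg q$ with $q\in M$, and then deletes all remaining negative literals. The set $M$ is an *answer set* if it violates no constraint and equals the set derived by the rules with heads in its reduct. *Consistency* asks whether an answer set exists.

The *dependency graph* $D_\Pi$ has an arc from every positive body atom of a rule to the head of that rule. The SCCs of $\Pi$ are those of $D_\Pi$.

**Primal Graph.** In the *primal graph* $\mathcal G_\Pi$, two atoms are adjacent if they share a rule. In $\mathcal G_F$, two variables are adjacent if they share a clause. The treewidth of a program or formula is that of its primal graph.

**$\iota$-Tightness.** The *tightness width* of a TD of $\mathcal G_\Pi$ is the largest size of the intersection of a bag and an SCC. A program of treewidth $w$ is *$\iota$-tight* if $\iota$ is the least tightness width among its TDs of width $O(w)$. The following upper bound is needed only for statements about optimality.

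**Proposition 1 (Fandinno and Hecher 2021).** *Consistency of a normal program $\Pi$ of treewidth $w\ge2$, whose SCCs have at most $\iota\ge2$ atoms, can be decided in time $2^{O(w\log\min(w,\iota))}\cdot\mathrm{poly}(\|\Pi\|)$.*

**Hypotheses.** ETH rules out time $2^{o(n)}$ for 3-SAT on $n$ variables (Impagliazzo, Paturi, and Zane 2001). The *pw-ETH* rules out time $2^{o(k)}\cdot\mathrm{poly}(N)$ for 3-SAT given with a TD of width $k$ whose tree is a path. ETH implies pw-ETH, since a single bag is such a TD. Lampis and Vasilakis use effective little-$o$ notation, and our statements about pw-ETH are to be read in the same way.

## 3 From SAT to ASP of Smaller Treewidth

Fix an integer $d\ge1$, to be chosen at the end, and put
$$r=2^d,\qquad b=dr/2 .$$
A permutation of $[r]$ can store $b$ bits.

**Observation 1.** $r!\ge2^b$.

*Proof.* We have $(r!)^2=\prod_{j=1}^r j(r+1-j)\ge r^r=2^{2b}$. ∎

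### 3.1 Comparing Assignments by a Handshake

For permutations $\pi,\sigma$ of $[r]$, the *handshake* $H(\pi,\sigma)$ consists of the rules
$$c_0\leftarrow,\qquad a_{\pi(j)}\leftarrow c_{j-1},\qquad c_j\leftarrow c_{j-1},\,a_{\sigma(j)}\qquad(j\in[r]).$$
The atoms $c_j$ act as a clock. In step $j$, one party sends $a_{\pi(j)}$, and the other waits for $a_{\sigma(j)}$ before advancing the clock.

**Lemma 1 (Handshake).** *$H(\pi,\sigma)$ derives $c_r$ if and only if $\pi=\sigma$.*

*Proof.* If $\pi=\sigma$, the rules derive $c_0,a_{\pi(1)},c_1,\dots,a_{\pi(r)},c_r$ in this order. Otherwise, let $j$ be the first position with $\pi(j)\ne\sigma(j)$. Then $\sigma(j)$ also differs from $\pi(i)=\sigma(i)$ for all $i<j$. Hence the set
$$\{c_0,\dots,c_{j-1},\,a_{\pi(1)},\dots,a_{\pi(j)}\}$$
does not contain $a_{\sigma(j)}$, and is therefore closed under the rules. It does not contain $c_r$. ∎

**Example 2.** For $\pi=(2,4,1,3)$ and $\sigma=(2,1,4,3)$, the rules derive $c_0,a_2,c_1,a_4$ and stop. The atoms $c_2$ and $a_1$ wait for each other.

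No rule of the handshake depends on both $\pi$ and $\sigma$. Two parts of a program can therefore compare $b$ bits while sharing only $2r+1=O(b/d)$ atoms. We give every bag private copies of its variables and compare adjacent bags in this way, $b$ variables at a time.

**Colored Tree Decompositions.** Let $(T,\chi)$ be a TD of $\mathcal G_F$ of width $k$. For every clause $C$, attach a new leaf $t_C$, whose bag consists of the variables of $C$, to an original node containing these variables. Then replace each node with more than three neighbors by a path of copies, each taking over one neighbor. The width is unchanged, and every node now has at most three neighbors.

Next, color the variables with $m=\lfloor k/b\rfloor+1$ colors so that *every bag contains at most $b$ variables of each color*. This can be done greedily from the root downwards. When a node $t$ is reached, its already colored variables all lie in the parent bag by connectedness, so they obey the bound. There is room for the remaining ones because $|\chi(t)|\le k+1\le mb$.

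A *link* is a triple $L=(s,t,i)$, where $s$ is the parent of $t$ and $i$ is a color. Let $X_L$ be the set of variables of color $i$ in $\chi(s)\cap\chi(t)$. Since $|X_L|\le b$, Observation 1 lets us fix an injection $\alpha\mapsto\pi_\alpha$ from the assignments of $X_L$ to the permutations of $[r]$. For instance, match them in lexicographic order.

**Atoms.** The program uses three kinds of atoms.

- Every node $t$ has *copies* $x_t^0,x_t^1$ of each $x\in\chi(t)$. For an assignment $\alpha$ of some of these variables, $[\alpha]_t$ denotes the set of all $x_t^{\alpha(x)}$.
- Every clause $C$ has an atom $y_C$.
- Every link $L$ has its own handshake atoms $a^L_1,\dots,a^L_r$ and $c^L_0,\dots,c^L_r$.

**The Reduction.** The program $\Pi_d$ consists of three blocks.

*Block 1: Guess values.* For every node $t$, variable $x\in\chi(t)$ and $v\in\{0,1\}$:
$$x_t^v\leftarrow\neg x_t^{1-v}\tag{1}$$

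*Block 2: Check clauses.* For every clause $C$, where (2) ranges over the pairs $(x,v)$ such that setting $x$ to $v$ makes a literal of $C$ true:
$$y_C\leftarrow x_{t_C}^v\tag{2}$$
$$\leftarrow\neg y_C\tag{3}$$

*Block 3: Compare neighbors.* For every link $L=(s,t,i)$, assignment $\alpha$ of $X_L$ and $j\in[r]$:
$$c^L_0\leftarrow\tag{4}$$
$$a^L_{\pi_\alpha(j)}\leftarrow c^L_{j-1},\ [\alpha]_s\tag{5}$$
$$c^L_j\leftarrow c^L_{j-1},\ a^L_{\pi_\alpha(j)},\ [\alpha]_t\tag{6}$$
$$\leftarrow\neg c^L_r\tag{7}$$

Each link contributes $O(r2^b)$ rules, so $\Pi_d$ can be constructed in time $2^{O(b)}\cdot\mathrm{poly}(N)$.

### 3.2 Properties of the Reduction

**Theorem 2 (Treewidth and SCC Size).** *The treewidth of $\Pi_d$ is at most $15k/d+9dr$, and its SCCs have at most $2r$ atoms.*

*Proof.* Give each node $t$ of $T$ the bag $W_t$ consisting of the handshake atoms of all links in which $t$ is the parent or the child, together with $y_C$ if $t=t_C$. For each color $i$, attach to $t$ a new leaf with the bag
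$$W_{t,i}=W_t\cup\{x_t^0,x_t^1\mid x\in\chi(t)\text{ has color }i\}.$$

Each rule (1) or (2) lies in the leaf bag containing its copies. For the link $(s,t,i)$, rules (5) lie in $W_{s,i}$ and rules (6) lie in $W_{t,i}$. Every other rule has a single atom.

A copy occurs in exactly one bag. The atom $y_C$ occurs at $t_C$ and its new leaves. A handshake atom occurs at two adjacent nodes and their new leaves. Hence we have a TD of $\mathcal G_{\Pi_d}$.

A node belongs to at most $3m$ links. Since $r\ge2$, the width is at most
$$3m(2r+1)+2b\ \le\ \frac{15r}{2}\Big(\frac{2k}{dr}+1\Big)+dr\ \le\ \frac{15k}{d}+9dr .$$

In the dependency graph, no arc enters a copy or an atom $c_0^L$, no arc leaves an atom $y_C$, and no arc joins handshake atoms of different links. So every SCC with more than one atom lies among the $2r$ remaining atoms of one link. ∎

**Theorem 3 (Correctness).** *The answer sets of $\Pi_d$ are in bijection with the models of $F$. The answer set corresponding to a model $J$ contains $x_t^v$ exactly if $J(x)=v$.*

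*Proof.* A *guess* is a family $I$ of assignments $I_t\colon\chi(t)\to\{0,1\}$, one for each node. Let $M_I$ be the set derived from the facts $\bigcup_t[I_t]_t$ by the negation-free rules (2) and (4)–(6).

Copies are heads only in (1). Thus an answer set contains exactly one atom of each pair $x_t^0,x_t^1$, and so determines a guess. Under any set whose copies describe the guess $I$, the reduct turns (1) into the facts $\bigcup_t[I_t]_t$ and hence derives $M_I$. The answer sets are therefore exactly the sets $M_I$ that satisfy (3) and (7). Different guesses give different sets.

Fix $I$ and a link $L=(s,t,i)$. Let $\alpha$ and $\beta$ be the restrictions of $I_s$ and $I_t$ to $X_L$. Among the rules (5) of $L$, only those for $\alpha$ can fire, and among the rules (6), only those for $\beta$. After their true copies are removed, these rules and (4) form $H(\pi_\alpha,\pi_\beta)$. By Lemma 1 and injectivity, $c_r^L\in M_I$ if and only if $\alpha=\beta$.

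So (7) holds exactly if adjacent nodes agree on all common variables. By connectedness, this means that all $I_t$ are restrictions of a single assignment $J$ of the variables of $F$. In that case, $y_C\in M_I$ exactly if $J$ satisfies $C$. Hence (3) holds exactly if $J$ is a model of $F$. ∎

*Proof of Theorem 1.* Choose $d=\lceil\frac12\log k\rceil$. Then $r\le2\sqrt k$ and $b=O(\sqrt k\log k)$, which gives the running time. By Theorem 2, the SCCs have at most $4\sqrt k$ atoms and the treewidth is at most
$$30k/\log k+O(\sqrt k\log k)=O(k/\log k).$$
Theorem 3 gives the bijection. ∎

This completes the proof of the main theorem. The argument of Hecher (2023, Theorem 2) that the decrease is optimal also works under pw-ETH. Suppose that a reduction running in time $2^{o(k)}\cdot\mathrm{poly}(N)$ achieved treewidth $w=o(k/\log k)$. Then $w\log w=o(k)$, and Proposition 1 would decide $F$ in time $2^{o(k)}\cdot\mathrm{poly}(N)$.

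## 4 Consequences for the Hardness of ASP

For lower bounds on consistency, the size of the program matters. The original reduction creates atoms for every ordering of a bag, and hence at least $2^k$ atoms. A factor polynomial in their number is then already $2^{\Omega(k)}$. The proof of Corollary 1 in Hecher (2023) replaces this factor by a polynomial in the number of variables of $F$, which that size does not justify. Our programs have size $2^{o(k)}\cdot\mathrm{poly}(N)$, and this suffices for the conclusion.

### 4.1 How Large Must the SCCs Be?

We first note that a program of treewidth at most $w$ with SCCs of size at most $\iota$, where $2\le\iota\le w$, can be *padded* to meet both bounds exactly. Add fresh atoms $z_0,\dots,z_w$, the constraint $\leftarrow z_0,\dots,z_w$, and the cycle of rules $z_1\leftarrow z_2$; $\dots$; $z_\iota\leftarrow z_1$. No new atom is derivable, so the answer sets are unchanged. Every TD has a bag containing all the new atoms. Thus the padded program has treewidth $w$, has largest SCC size $\iota$, and is $\iota$-tight.

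**Theorem 4 (Lower Bound for Small SCCs and $\iota$-Tightness).** *Let $\iota(w)$ be an integer function, computable in time $\mathrm{poly}(w)$, with $2\le\iota(w)\le w$ and $\iota(w+1)\le2\iota(w)$ for all $w\ge2$. Consider the normal programs $\Pi$ that are $\iota(w)$-tight and have largest SCC size $\iota(w)$, where $w$ is their treewidth. Under pw-ETH, and hence under ETH, their consistency cannot be decided in time $2^{o(w\log\iota(w))}\cdot\mathrm{poly}(\|\Pi\|)$.*

*Proof.* Let $F$ be given with a TD of width $k$. We may assume that $k$ is large, since SAT takes polynomial time for bounded width. Let $w\ge2$ be the least integer with $w\log\iota(w)\ge120k$. Then $w\le120k\le w\log w$, so $w$ tends to infinity with $k$. By minimality,
$$w\log\iota(w)\le4(w-1)\log\iota(w-1)<480k .$$

Write $\iota=\iota(w)$. If $\iota\le3$, then $w\ge60k$, and we take the program of Example 1. Otherwise, we take $\Pi_d$ for $d=\lfloor\frac12\log\iota\rfloor\ge\frac14\log\iota$. Here $2\le r\le\sqrt\iota\le\sqrt w$. By Theorem 2, the SCCs have at most $2r\le r^2\le\iota$ atoms, and the treewidth is at most
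$$\frac{60k}{\log\iota}+5\sqrt w\log w\ \le\ \frac w2+5\sqrt w\log w\ \le\ w .$$

In both cases, pad the program to the values $w$ and $\iota$. Since $b=O(\sqrt k\log k)$, the construction takes time $2^{o(k)}\cdot\mathrm{poly}(N)$. An algorithm as in the statement would now decide $F$ in time $2^{o(k)}\cdot\mathrm{poly}(N)$. ∎

This matches Proposition 1. In particular, take $\iota(w)=\lceil w^\varepsilon\rceil$ for a rational $0<\varepsilon\le1$. Under pw-ETH, SCCs of this size already rule out time $2^{o(w\log w)}\cdot\mathrm{poly}(\|\Pi\|)$. The SCC bound in Hecher (2023, Corollary 1) is $2^{O(w\log w)}$.

### 4.2 A Lower Bound for Projected Counting

**Theorem 5 (Lower Bound for Projected Counting).** *Consider normal programs $\Pi$ whose SCCs have at most $w$ atoms, where $w$ is their treewidth, together with sets $P$ of atoms. Unless 3-SAT on $n$ variables can be solved in time $2^{n^{o(1)}}$, the number of distinct sets $M\cap P$ over all answer sets $M$ cannot be computed in time $2^{2^{o(w\log w)}}\cdot\mathrm{poly}(\|\Pi\|)$. In particular, this holds under ETH.*

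*Proof.* We address clauses in binary, following Lampis and Mitsou (2017). Let $G$ be a 3-CNF formula on a set $X$ of $n$ variables. Remove duplicate clauses, and then repeat clauses until there are $2^k$ of them, with $k=\Theta(\log n)$. Index them as $C_\gamma$ by the assignments $\gamma$ of a set $Z$ of $k$ new variables.

For every literal $l$ of $C_\gamma$, let $F$ contain the clause expressing that $Z=\gamma$ implies $\neg l$. An assignment of $X$ extends to a model of $F$ exactly if it falsifies some clause of $G$. The bags $Z\cup\{x\}$ for $x\in X$, arranged on a path, form a TD of $\mathcal G_F$ of width $k$.

Apply Theorem 1, and pad to a treewidth $w=O(k/\log k)$ with $w\ge4\sqrt k$. Let $P$ contain one copy $x_t^1$ for each $x\in X$. By Theorem 3, the projected count is $2^n$ exactly if $G$ is unsatisfiable. The program has size $\mathrm{poly}(n)$, and $w\log w=O(\log n)$. An algorithm as in the statement would thus decide $G$ in time $2^{n^{o(1)}}$. ∎

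## 5 Discussion and Conclusion

The logarithmic saving in treewidth comes from a single mechanism. Through the order in which they are derived, $O(r)$ shared atoms can compare $\Theta(r\log r)$ bits. Using this comparison on every edge of a decomposition gives Hecher's theorem. Varying $r$ gives the trade-off between treewidth and SCC size.

Rules (6) wait for two atoms of the same handshake, and Lemma 1 depends on this. We leave open how much treewidth can be saved when every rule has at most one positive body atom.

## Appendix: A Reduction in Polynomial Time

The only superpolynomial step is the enumeration of assignments in (5) and (6). A suitable injection $\alpha\mapsto\pi_\alpha$ avoids it. We use the classical butterfly network, in which each input has a unique route to each output (see Leighton 1992).

**Theorem 6 (Polynomial Time).** *Theorem 1 holds with running time $\mathrm{poly}(N)$.*

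*Proof.* Identify $[r]$ with the vertices of the cube $\{0,1\}^d$, which has $dr/2=b$ edges. For a link $L=(s,t,i)$, label distinct edges with the variables of $X_L$. Under an assignment $\alpha$, an edge is *active* if it is labeled with a true variable.

Place a token on every vertex. In round $h=1,\dots,d$, swap the two tokens on each active edge of direction $h$. Let $\pi_\alpha(j)$ be the final position of the token that starts at $j$. This defines a permutation.

For vertices $j$ and $l$, let $e_h(j,l)$ be the edge of direction $h$ at the vertex $(l_1,\dots,l_{h-1},j_h,\dots,j_d)$. Coordinate $h$ of a token can change only in round $h$. Hence
$$\pi_\alpha(j)=l\iff\text{for every }h,\ e_h(j,l)\text{ is active exactly if }j_h\ne l_h.\tag{$*$}$$

Before round $h$, every vertex carries a token. So every edge of direction $h$ equals $e_h(j,\pi_\alpha(j))$ for some $j$, and $(*)$ recovers its state from $\pi_\alpha$. Thus $\alpha\mapsto\pi_\alpha$ is injective.

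Discard the pairs $(j,l)$ for which $(*)$ requires an unlabeled edge to be active. For every other pair, the right side of $(*)$ says that $\alpha$ extends a certain assignment $\gamma_{j,l}$ of at most $d$ variables. Replace (5) and (6) by the following rules for these pairs:
$$a^L_l\leftarrow c^L_{j-1},\ [\gamma_{j,l}]_s\qquad\text{and}\qquad c^L_j\leftarrow c^L_{j-1},\ a^L_l,\ [\gamma_{j,l}]_t .$$

There are at most $2r^2$ such rules per link, so for $r\le2\sqrt k$ the construction takes polynomial time. The new rules lie in $W_{s,i}$ and $W_{t,i}$, respectively, and involve handshake atoms of $L$ only. Hence the proof of Theorem 2 still applies. If a guess restricts to $\alpha$ at $s$ and to $\beta$ at $t$, the new rules whose copies are true again form $H(\pi_\alpha,\pi_\beta)$ together with (4). Hence the proof of Theorem 3 applies as well. ∎
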